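# What Does a Larger Block Buy? Convergence Rates of Sketch-and-Project via ANOVA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-and-project solves a linear system by repeatedly projecting onto a random block of $k$ equations. It includes block Kaczmarz and the block coordinate methods used in kernel regression. Its convergence rate often grows faster than $k$. This has been explained for Gaussian-like sketches and for determinantal sampling. For independent sampling of rows, the known general guarantees are only linear in $k$, or lose logarithmic factors.

We express the rate through the variance of an optimal unbiased estimator, and decompose this variance over the sampled rows. This shows that every increase of the block size gives at least a proportional reduction of the variance, for every matrix and every i.i.d. sketch. Interactions between rows give a further reduction. For randomized block Gauss–Seidel, the rate per updated coordinate is nondecreasing in $k$.

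We then determine how large a block must be. Let $s_1\ge\dots\ge s_n$ be the squared singular values, and let $d=\sum_i s_i/(s_i+\lambda)$. I.i.d. row sampling attains a rate of order $s_n/(s_n+\lambda)$ with block size of order
$$\sum_i\log\big(1+\min\{s_i/\lambda,\,8d\}\big).$$
For every spectrum, this is the worst-case optimal order among all row distributions, unless the rate is exponentially small in $\sqrt d$. In particular, no logarithmic factor is needed for power-law spectra.

## 1. Introduction

Many large-scale learning algorithms repeatedly solve a small random subproblem exactly. Examples are block Kaczmarz for consistent least squares, and block coordinate descent for kernel ridge regression. Gower and Richtárik (2015) unified these methods as *sketch-and-project*. Each step projects the error away from the span of $k$ random vectors. The convergence rate $\rho_k$ is the smallest eigenvalue of the expected projection onto this span.

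The block size $k$ is the main tuning parameter. Averaging $k$ stochastic gradients divides the variance by $k$, but exact block steps can do much better. For instance, Qu et al. (2016) observed that their dual Newton method needs fewer passes over the data as its blocks grow.

Explaining this is difficult because the projection is a nonlinear function of the whole block. Dereziński and Rebrova (2024) point out that the advantage of block Kaczmarz, as a function of $k$ and the matrix, was poorly understood. They characterize the rate for Gaussian and related sketches, using concentration properties that individual rows of a matrix need not have.

This leaves two questions. Does the gain from enlarging a block always keep pace with its size? For a given spectrum, what block size is necessary and sufficient for independently sampled rows to reach a given rate?

We address both by treating the rows of a block as separate sources of randomness. A symmetric analysis of variance (ANOVA) answers the first question. An ordered analysis, which adds one row at a time, gives the upper bound for the second. An explicit construction gives the matching lower bound.

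### 1.1 Related Works

**General sampling.** Strohmer and Vershynin (2009) analyzed single-row Kaczmarz, and Needell and Tropp (2014) analyzed blocks from a well-conditioned partition. For arbitrary i.i.d. sketch rows, Lok and Rebrova (2025, Proposition 2.8) showed that a block of size $k$ improves the single-row iteration bound by at least a factor $k$. That result does not compare consecutive block sizes or capture spectral decay.

**Gaussian and determinantal sketches.** Dereziński and Rebrova (2024) related the rate to the error of randomized low-rank approximation. Rodomanov and Kropotov (2020) and Mutný et al. (2020) obtained spectral rates for volume and determinantal sampling. With $\Sigma=A^\top A$, a determinantal block of expected size $d$ has expected projection exactly $\Sigma(\Sigma+\lambda I)^{-1}$. This is our benchmark.

**Uniform sampling after preprocessing.** The closest quantitative results are those of Dereziński and Yang (2024) and Dereziński et al. (2025). They apply a randomized Hadamard transform and compare uniform with determinantal sampling. The latter work reaches the benchmark up to a constant factor with $O(r\log r)$ rows, where $\lambda=r^{-1}\sum_{i>r}s_i$ and $r$ is at least logarithmic in the number of equations. Our bound recovers this order, and improves it to $O(r)$ for power-law spectra, up to an additive polylogarithmic term. We do not study their accelerated or regularized iterations.

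**Techniques.** The ANOVA decomposition, and the reduction of variance by averaging over subsamples, are due to Hoeffding (1948); see also Efron and Stein (1981). Such "variance drop" arguments prove monotonicity of Fisher information (Artstein et al., 2004) and of the scaled variance of Pitman estimators (Kagan et al., 2014).

Our one-row inequality is a version of the expected-residual argument of Chen et al. (2025) for adaptive pivoting. The matrix differential equation we use, and its log-determinant, appear as a heuristic approximation to Gaussian process learning curves in Sollich and Halees (2002). A related geometric mean governs the comparison of stationary determinantal and independent processes (Lyons and Steif, 2003). Coupon collection is a familiar obstruction for subspace embeddings (Tropp, 2011), and our lower bound uses a weighted form of it.

### 1.2 Our Contributions

1. We prove a sharp matrix inequality between consecutive block sizes, for all i.i.d. sketches (Theorem 1) and for sampling without replacement (Theorem 2). Superlinear speedup for block Gauss–Seidel follows (Corollary 3).

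2. We show that a truncated log-determinant, times a coherence parameter, is a sufficient block size for any i.i.d. sketch (Theorem 5). An explicit row distribution has coherence one. An untruncated version reaches the determinantal benchmark with no loss in the constant (Theorem 6).

3. We prove a lower bound for every spectrum that holds against all row distributions (Theorem 7). It determines the worst-case block size up to absolute constants (Corollary 8). For exponentially small target rates $\rho$, a gap of order $\log\log(1/\rho)$ can remain.

4. We bound the coherence of sparse sketches, sketches with four moments, and uniform sampling after a Hadamard transform (Proposition 9).

### 1.3 Highlights and Implications

**Interactions force superlinear gains.** If the rows acted additively, our comparison would give the usual $1/k$ reduction in variance. A variance component of order $j$ is removed $j$ times as fast.

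**The price of independence depends on the spectrum.** A large eigenvalue $s_i$ costs determinantal sampling about one row. In the worst case, it costs i.i.d. sampling about $\log(1+\min\{s_i/\lambda,d\})$ rows. The total is $O(d)$ under power-law decay, and can be of order $d\log d$ when there are many very large outliers.

## 2. ANOVA for Sketch-and-Project

### 2.1 Setup

Let $A\in\mathbb R^{m\times n}$ have full column rank and rows $a_1,\dots,a_m$. Let $s_1\ge\dots\ge s_n>0$ be the eigenvalues of $\Sigma=A^\top A$. We solve a consistent system $Ax=b$ with solution $x_*$.

At each step we draw i.i.d. vectors $w_1,\dots,w_k\in\mathbb R^m$, and project the iterate onto the solutions of $w_j^\top Ax=w_j^\top b$, $j\le k$. Put $g_j=A^\top w_j$, and assume their common law is not supported in a proper subspace. *Row sampling* with distribution $p$ is the case where $g=a_i$ with probability $p_i$.

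Let $P_k$ be the orthogonal projection onto $\operatorname{span}(g_1,\dots,g_k)$, and define
$$\bar P_k=\mathbb EP_k,\qquad \rho_k=\lambda_{\min}(\bar P_k).$$
A step multiplies the error by $I-P_k$. Hence
$$(1-\rho_k)^{2t}\le\sup_{x_0\ne x_*}\frac{\mathbb E\|x_t-x_*\|^2}{\|x_0-x_*\|^2}\le(1-\rho_k)^t,$$
where the lower bound follows from Jensen's inequality. Thus $\rho_k$ determines the worst-case iteration count up to a factor of two.

Block Gauss–Seidel for a positive definite matrix $K$ is the case $A=K^{1/2}$, after a change of variables. It is usually run with blocks drawn without replacement.

We write $\preceq$ for the positive semidefinite order, and use the convention $0/0=0$.

### 2.2 Variance Decomposition and Monotonicity

The random matrix $Y=P_k\bar P_k^{-1}$ has mean $I$ and variance
$$\Gamma_k:=\mathbb E(Y-I)^\top(Y-I)=\bar P_k^{-1}-I.$$
In particular, $\|\Gamma_k\|=1/\rho_k-1$.

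Write the ANOVA decomposition of $Y$ as $Y=\sum_{J\subseteq[k]}Y_J$, where
$$Y_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E[Y\mid g_i,\ i\in J'].$$
Distinct components are orthogonal, so
$$\Gamma_k=\sum_{j=1}^k\Gamma_k^{(j)},\qquad \Gamma_k^{(j)}:=\sum_{|J|=j}\mathbb E\,Y_J^\top Y_J\succeq0 .$$
The term $j=1$ contains the main effects of the rows. The other terms contain their interactions.

**Theorem 1 (Monotonicity for i.i.d. sketches).** For every $k\ge1$,
$$(k+1)\Gamma_{k+1}\preceq k\Gamma_k-\sum_{j=2}^k(j-1)\Gamma_k^{(j)}.$$
In particular, $k\Gamma_k$ and $k(1/\rho_k-1)$ are nonincreasing in $k$.

**Theorem 2 (Monotonicity without replacement).** Define $\bar P_k,\rho_k,\Gamma_k$ using a uniformly random $k$-subset of the $m$ rows. For $1\le k<m$,
$$\Gamma_{k+1}\preceq\frac{k(m-k-1)}{(k+1)(m-k)}\,\Gamma_k.$$

**Remark.** For $A=I_m$ we have $\Gamma_k=\frac{m-k}{k}I$, so Theorem 2 holds with equality for every $k$. Sampling this matrix uniformly with replacement, and letting $m\to\infty$, shows that the factor $k/(k+1)$ in Theorem 1 is also optimal.

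**Corollary 3 (Superlinear speedup of block Gauss–Seidel).** For any $n\times n$ positive definite system with uniformly random $k$-subsets as blocks,
$$\frac{k/\rho_k-n}{n-k}$$
is nonnegative and nonincreasing for $1\le k<n$. Thus $\rho_k/k$ increases strictly until it reaches its largest possible value $1/n$.

### 2.3 Block Size and the Spectrum

#### 2.3.1 The Main Result

**Definition 4 (Truncated log-determinant and coherence).** Fix $\lambda>0$. Let
$$d=\sum_{i=1}^n\frac{s_i}{s_i+\lambda},\qquad \ell(x)=\log(1+\min\{x,8d\}),\qquad D=\sum_{i=1}^n\ell(s_i/\lambda).$$
Put $H=\Sigma^{-1}\ell(\Sigma/\lambda)$. The *row scores* are $\tau_i=a_i^\top Ha_i$, and they sum to $D$. The *coherence* of a sketch is the smallest $\mu$ such that
$$\mathbb E\,\frac{gg^\top}{g^\top Hg}\succeq\frac{\Sigma}{\mu D}.\tag{1}$$

For row sampling, the left side of (1) is $\sum_i(p_i/\tau_i)a_ia_i^\top$. Therefore
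$$\mu D\le\max_i\tau_i/p_i.\tag{2}$$
The choice $p_i=\tau_i/D$ gives $\mu=1$, and constant-factor approximations of the scores give $\mu=O(1)$.

**Theorem 5 (Sufficient block size).** For every i.i.d. sketch and every $k\ge k_0:=\lceil8\mu D\rceil$,
$$\bar P_k\succeq\frac12\,\Sigma(\Sigma+\lambda I)^{-1},\qquad \Gamma_k\preceq\frac{k_0}{k}\big(I+2\lambda\Sigma^{-1}\big).$$
In particular, $\rho_k\ge s_n/(2(s_n+\lambda))$.

**Remark.** Inequalities (5) and (7) below give $d\le D\le5d+2d\log\max\{d,1\}$. So $D$ lies between the determinantal block size and the order $d\log d$ familiar from leverage score sampling.

#### 2.3.2 A Bound with an Exact Constant

If the block size may be random, independent sampling reaches the benchmark without the factor $1/2$.

**Theorem 6 (Independent inclusion of rows).** Include each row $i$ independently with probability
$$1-\exp\!\big(-[\log(I+AA^\top/\lambda)]_{ii}\big).$$
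The expected number of rows is at most $\log\det(I+\Sigma/\lambda)$, and the projection $P$ onto their span satisfies
$$\mathbb EP\succeq\Sigma(\Sigma+\lambda I)^{-1}.$$

**Remark.** The matrix inequality is an equality when the rows are orthogonal. For a kernel matrix $K=AA^\top$, it implies that the Nyström approximation $\widehat K=APA^\top$ satisfies $\mathbb E(K-\widehat K)\preceq\lambda K(K+\lambda I)^{-1}$.

### 2.4 The Truncated Log-Determinant is Optimal

The next result allows the row distribution to be chosen with full knowledge of the matrix.

**Theorem 7 (Necessary block size).** Fix any $s_1\ge\dots\ge s_n>0$ and $k\ge1$.

1. If $2k<n$, there is an $n\times n$ matrix with these squared singular values such that every distribution on blocks of at most $k$ rows has rate at most
$$\frac{2k\,s_n}{\sum_{i>2k}s_i}.$$

2. If $\lambda>0$ and $k\le D/100$, there is an $n\times n$ matrix with these squared singular values such that, for every row distribution $p$, i.i.d. sampling has
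$$\rho_k\le\frac{2s_n}{\lambda}+e^{-\sqrt d}.$$

Let $k^*(s,\rho)$ be the least $k$ such that every matrix with squared singular values $s$ admits a row distribution with $\rho_k\ge\rho$.

**Corollary 8 (Worst-case optimal block size).** Let $0<\rho\le1/2$, and evaluate $d,D$ at $\lambda=5s_n/\rho$. If $\rho\ge2e^{-\sqrt d}$, then
$$\frac{D}{100}<k^*(s,\rho)\le21\lceil8D\rceil .$$
Without this condition, the upper bound still holds, and $k^*(s,\rho)>d/4$.

**Remark.** If the condition fails, then $d<\log^2(2/\rho)$, and the two bounds differ by a factor $O(\log\log(8/\rho))$. Some additive term in Theorem 7(2) is unavoidable. Indeed, $n$ uniform draws from a basis of rows solve any system with probability $n!/n^n$. Meanwhile $D$ can be of order $n\log n$ with $s_n/\lambda$ arbitrarily small.

| Spectrum | $\lambda$ | Rate | $d$ | $D$ |
|---|---|---|---|---|
| $s_i=i^{-\beta}$, $\beta>1$ | $r^{-\beta}$ | $(r/n)^\beta$ | $r$ | $r$ |
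| $r$ values equal to $Ln/r$, the rest equal to $1$ | $n/r$ | $r/n$ | $r$ | $r\log(1+\min\{L,r\})$ |

*Table 1: Orders of magnitude for $2\le r\le n/2$ and $L\ge1$. Constants in the first row depend on $\beta$.*

For the first row, $D\le\lambda^{-1/\beta}\int_0^\infty\log(1+x^{-\beta})\,dx$. Theorems 5 and 7(1) then show that the worst-case rate of optimally weighted block Kaczmarz is $\Theta_\beta((k/n)^\beta)$ for all $1\le k\le n/4$.

## 3. Sparse and Oblivious Sketches

Computing exact scores can cost as much as solving the system. The following sketches need only rough scores, or none.

**Proposition 9 (Coherence bounds).**

1. If $\mathbb Eww^\top=I$ and $\mathbb E\langle v,w\rangle^4\le\kappa\|v\|^4$ for all $v$, then $\mu\le\kappa$.

2. Suppose $p_i\ge\tau_i/(\mu_0D)$ for all $i$. Let $w=\zeta^{-1/2}\sum_{l=1}^{\zeta}\varepsilon_le_{i_l}/\sqrt{p_{i_l}}$, with independent uniform signs $\varepsilon_l$ and indices $i_l\sim p$. Then $\mu\le3+\mu_0/\zeta$.

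3. Let $m$ be a power of two. Multiply the rows of $A$ by independent uniform signs, and apply the normalized Hadamard matrix. With probability at least $1-\delta$, uniform sampling of the resulting rows has
$$\mu D\le2D+3\log(1+8d)\log(m/\delta).$$

**Remark.** By part 2, $\lceil\mu_0\rceil$ nonzero entries per sketch row compensate for a factor $\mu_0$ of error in the scores. The guarantee obtained from part 3 also holds without replacement, since the distinct indices among $k$ uniform draws can be completed to a uniform $k$-subset. Our optimality claim concerns row sampling only. For Gaussian sketches, blocks of order $d$ already suffice.

## Appendix A. Proofs

We prove Theorem 6 before Theorem 5, which uses the same lemma. Lemmas 10–13 are proved in Appendix A.6.

### A.1 Proof of Theorems 1 and 2 and Corollary 3

The following lemma applies both with and without replacement.

**Lemma 10 (Minimum variance).** Let $Z$ be a square-integrable random matrix with $P_kZ=Z$ and $\mathbb EZ=I$. Then $\mathbb E(Z-I)^\top(Z-I)\succeq\Gamma_k$.

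*Proof of Theorem 1.* Draw $k+1$ vectors. Let $Y^{-i}$ be the matrix $Y$ computed from all of them except $g_i$, and set
$$Z=\frac1{k+1}\sum_{i=1}^{k+1}Y^{-i}.$$
Then $P_{k+1}Z=Z$ and $\mathbb EZ=I$.

Since $Y$ is symmetric in its arguments, its components of order $j$ are evaluations of a single symmetric function. A component indexed by $J\subseteq[k+1]$, with $|J|=j$, occurs in exactly $k+1-j$ of the matrices $Y^{-i}$. Lemma 10 and orthogonality give
$$\Gamma_{k+1}\preceq\sum_{j=1}^k\Big(\frac{k+1-j}{k+1}\Big)^2\frac{\binom{k+1}{j}}{\binom kj}\,\Gamma_k^{(j)}=\sum_{j=1}^k\frac{k+1-j}{k+1}\,\Gamma_k^{(j)}.$$
Multiplying by $k+1$ proves the claim. ∎

*Proof of Theorem 2.* For a function $F$ on $k$-subsets of $[m]$, define a function on $(k+1)$-subsets by $(U_kF)(S)=\sum_{i\in S}F(S\setminus\{i\})$. Use counting measure for norms and adjoints.

Both $U_k^*U_kF(S)$ and $U_{k-1}U_{k-1}^*F(S)$ sum $F$ over the sets obtained from $S$ by one exchange. Their remaining terms are $(m-k)F(S)$ and $kF(S)$, respectively. This gives the standard identity
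$$U_k^*U_k=U_{k-1}U_{k-1}^*+(m-2k)I.$$
The operators $U_k$ and their adjoints map zero-sum functions to zero-sum functions, and $U_0^*$ annihilates them. By induction, every zero-sum $F$ satisfies
$$\|U_kF\|^2\le\sum_{j=1}^k(m-2j)\,\|F\|^2=k(m-k-1)\|F\|^2.$$

Fix $f\in\mathbb R^n$, and apply this to each coordinate of $F(S)=(Y(S)-I)f$. For $Z=U_kY/(k+1)$ we obtain
$$\mathbb E\|(Z-I)f\|^2\le\frac{k(m-k-1)\binom mk}{(k+1)^2\binom m{k+1}}\,f^\top\Gamma_kf=\frac{k(m-k-1)}{(k+1)(m-k)}\,f^\top\Gamma_kf.$$
Again $P_{k+1}Z=Z$ and $\mathbb EZ=I$, so Lemma 10 applies. ∎

*Proof of Corollary 3.* Here $m=n$, and
$$\frac{k/\rho_k-n}{n-k}=\frac{k\|\Gamma_k\|}{n-k}-1.$$
This is nonincreasing by Theorem 2. It is nonnegative because $n\rho_k\le\operatorname{tr}\bar P_k=k$. Multiplying by $n-k$, and using $\rho_n=1$, gives the last assertion. ∎

### A.2 Proof of Theorem 6

For a subspace $V$, let $Q_V$ be the orthogonal projection onto $V^\perp$.

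**Lemma 11 (Adding one row).** Let $V$ be a random subspace with $\mathbb EQ_V\preceq B$, where $B$ is deterministic. If $g$ is independent of $V$, then
$$\mathbb EQ_{V+\operatorname{span}(g)}\preceq B-\mathbb E\,\frac{Bgg^\top B}{g^\top Bg}.$$

**Lemma 12 (Poisson sampling).** Let $T\succ0$ and $G=T^{-1}\log(I+T)$. Let $\nu$ be a finite measure on $\mathbb R^n\setminus\{0\}$ with
$$\int\frac{gg^\top}{g^\top Gg}\,\nu(dg)\succeq T.$$
If $V$ is spanned by the points of a Poisson process with intensity $\nu$, then $\mathbb EQ_V\preceq(I+T)^{-1}$.

*Proof of Theorem 6.* Take $T=\Sigma/\lambda$, and let $\nu$ put mass $\nu_i=[\log(I+AA^\top/\lambda)]_{ii}$ at $a_i$. The singular value decomposition gives $\nu_i=a_i^\top Ga_i/\lambda$. The integral in Lemma 12 is therefore $\sum_ia_ia_i^\top/\lambda=T$.

In this Poisson process the rows appear independently, with probabilities $1-e^{-\nu_i}$. These probabilities sum to at most $\sum_i\nu_i=\log\det(I+T)$. The result follows from $P=I-Q_V$. ∎

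### A.3 Proof of Theorem 5

Write $T=\Sigma/\lambda$ and $x_i=s_i/\lambda$. We use the first part of the block to remove the large directions, and the rest to make progress in all directions.

**Step 1: truncating the spectrum.** Let $\Lambda=\min\{I,8d\,T^{-1}\}$, defined eigenvalue by eigenvalue, and put $T'=\Lambda T$. For $g'=\Lambda^{1/2}g$,
$$g'^\top T'^{-1}\log(I+T')\,g'=\lambda\,g^\top Hg.$$

Extend the block to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $\mu D$. The nonzero vectors among $g_1',\dots,g_N'$ form a Poisson process. By (1), its intensity satisfies the hypothesis of Lemma 12 for $T'$.

Let $V=\operatorname{span}(g_1,\dots,g_N)$, and define
$$Q'=Q_{\Lambda^{1/2}V},\qquad M=\Lambda^{1/2}Q'\Lambda^{1/2}.$$
Lemma 12 gives $\mathbb EQ'\preceq(I+T')^{-1}$. Consequently,
$$\mathbb EM\preceq(\Lambda^{-1}+T)^{-1}\preceq(I+T)^{-1}.\tag{3}$$

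**Step 2: undoing the truncation.** We have $0\preceq M\preceq I$, and $M$ vanishes on $V$. Hence $M=Q_VMQ_V\preceq Q_V$. Since $Q_V$ and $Q'$ have the same rank,
$$\xi:=\operatorname{tr}(Q_V-M)=\operatorname{tr}\big((I-\Lambda)Q'\big).$$
Every index with $x_i>8d$ contributes at least $8d/(1+8d)$ to $d$. Thus
$$\mathbb E\xi\le\frac{\#\{i:x_i>8d\}}{1+8d}\le\frac18.$$
The matrix $Q_V-M$ is positive semidefinite, has trace $\xi$, and is supported on $V^\perp$. So $Q_V-M\preceq\xi Q_V$, and $\xi\le1/2$ implies $Q_V\preceq2M$.

Let $k_1=\lfloor4\mu D\rfloor$ and $\mathcal E=\{\xi\le1/2,\ N\le k_1\}$. By Markov's inequality, each of the two conditions fails with probability at most $1/4$. Hence $\mathbb P(\mathcal E)\ge1/2$.

Define $B_j=\mathbb E[I-P_{k_1+j}\mid\mathcal E]$, with $P_0=0$. On $\mathcal E$ we have $I-P_{k_1+j}\preceq Q_V\preceq2M$. By (3),
$$B_j\preceq4(I+T)^{-1}\qquad\text{for all }j\ge0.\tag{4}$$

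**Step 3: using the remaining rows.** For every $i$,
$$\ell(x_i)\ge\frac{x_i}{1+x_i}.\tag{5}$$
If $x_i\le8d$, this is the usual inequality for $\log(1+x_i)$. Otherwise $d>8d/(1+8d)$, so $\ell(x_i)=\log(1+8d)>\log8>1$.

By (4) and (5), $B_j\preceq4\lambda H$. The event $\mathcal E$ is determined by $N,g_1,\dots,g_{k_1}$, so conditioning on it does not affect the later vectors. Apply Lemma 11 conditionally on $\mathcal E$, and then use (1):
$$B_{j+1}\preceq B_j-\frac1{4\lambda}B_j\,\mathbb E\Big[\frac{gg^\top}{g^\top Hg}\Big]B_j\preceq B_j-B_j\Delta B_j,\qquad \Delta:=\frac{T}{4\mu D}.$$

We claim that $B_j\preceq X_j^{-1}$, where $X_j=I+j\Delta$. This holds for $j=0$. If it holds for $j$, then $B_jX_jB_j\preceq B_j$. Expanding $(X_{j+1}^{-1}-B_j)X_{j+1}(X_{j+1}^{-1}-B_j)\succeq0$ gives
$$X_{j+1}^{-1}\succeq2B_j-B_jX_{j+1}B_j\succeq B_j-B_j\Delta B_j\succeq B_{j+1},$$
which completes the induction.

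Since $k-k_1\ge4\mu D$, we get $B_{k-k_1}\preceq(I+T)^{-1}$. Therefore
$$\bar P_k\succeq\mathbb P(\mathcal E)\,(I-B_{k-k_1})\succeq\tfrac12T(I+T)^{-1}.$$
At $k=k_0$, this reads $\Gamma_{k_0}\preceq I+2\lambda\Sigma^{-1}$. Theorem 1 gives the stated bound on $\Gamma_k$ for $k\ge k_0$. ∎

### A.4 Proof of Theorem 7 and Corollary 8

For a unit vector $u\in\mathbb R^n$ with $u_n=0$, define
$$R=I-(e_n-u)(e_n-u)^\top,\qquad A_u=R\,\operatorname{diag}(s)^{1/2}.$$
Since $R$ is a reflection, $A_u^\top A_u=\operatorname{diag}(s)$. Let $P_S$ project onto the span of the rows of $A_u$ indexed by $S$. The rate of any block distribution is at most $\mathbb E\|P_Se_n\|^2$.

**Lemma 13 (Progress in the weakest direction).** Let
$$\alpha=\sum_{i\in S}\frac{u_i^2}{s_i},\qquad \omega=\sum_{i\in S}u_i^2,\qquad \eta=\sum_{i\notin S}s_iu_i^2.$$
If $\eta>0$, then $\|P_Se_n\|^2\le s_n(\alpha+\omega^2/\eta)$.

*Proof of Theorem 7(1).* For $i<n$, take $u_i^2=\min\{s_i,s_{2k}\}/W$, where $W$ is the normalizing constant. Then $W\ge\sum_{i>2k}s_i$.

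A set $S$ of size at most $k$ misses at least $k$ of the first $2k$ indices. Hence
$$\alpha\le k/W,\qquad\omega\le ks_{2k}/W,\qquad\eta\ge ks_{2k}^2/W.$$
Lemma 13 gives $\|P_Se_n\|^2\le2ks_n/W$. ∎

*Proof of Theorem 7(2).* Suppose first that $k\le d/4$. Then $2k<n$, and $\sum_{i>2k}s_i\ge\lambda(d-2k)\ge2k\lambda$. Part 1 gives a matrix with
$$\rho_k\le s_n/\lambda\quad\text{for every }p.\tag{6}$$

Now suppose $d/4<k\le D/100$, so that $D>25d$. Write $x_i=s_i/\lambda$ and $L_i=\max\{1,\min\{x_i,d^{1/4}\}\}$.

If $x_i<1$, then $\ell(x_i)\le2x_i/(1+x_i)$. If $x_i\ge1$, then $1+\min\{x_i,8d\}\le9L_i^4$ and $\log9\le5x_i/(1+x_i)$. Summing gives the inequality
$$D\le5d+4\sum_{i=1}^n\log L_i,\tag{7}$$
which holds for every spectrum. At most $2d$ indices have $x_i\ge1$, and only these can contribute to the last sum. In the present case the sum is positive, so $d>1$.

Let $r=\#\{i<n:x_i\ge1\}$, so $r\le2d$. Given a row distribution $p$, let $\mathcal I=\{i\le r:p_i\le1/2\}$. This set omits at most two indices with $L_i>1$, namely $n$ and one index with $p_i>1/2$. Each has $4\log L_i\le\log d\le d$. By (7),
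$$\sum_{i\in\mathcal I}\log L_i-2k\ge\frac{D-7d}{4}-\frac D{50}\ge4d\ge2r.\tag{8}$$
In particular, $\mathcal I$ is nonempty, so $|\mathcal I|\ge r/2$. Since $\log L_i\le(\log d)/4$, we also have $r\ge16d/\log d$.

Take $u_i=r^{-1/2}$ for $i\le r$, and $u_i=0$ otherwise. This choice does not depend on $p$. Let $S$ be the set of sampled indices, and put
$$X=\sum_{i\in\mathcal I}L_i\mathbf 1\{i\notin S\}.$$
For $i\in\mathcal I$ we have $(1-p_i)^k\ge e^{-2kp_i}$. Jensen's inequality and (8) give
$$\mathbb EX\ge\sum_{i\in\mathcal I}e^{\log L_i-2kp_i}\ge|\mathcal I|\,e^2\ge3r.$$

Indicators of empty cells in a multinomial experiment are negatively associated, and such variables obey the usual Chernoff bounds (Dubhashi and Ranjan, 1998). In particular, a sum $X$ of negatively associated variables in $[0,b]$ satisfies $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8b)}$. Here $b=d^{1/4}$, so
$$\mathbb P(X<r)\le\exp\Big(-\frac{3r}{8d^{1/4}}\Big)\le\exp\Big(-\frac{6d^{3/4}}{\log d}\Big)\le e^{-\sqrt d},$$
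where we used $\log d\le4d^{1/4}$.

When $X\ge r$, we have $\eta\ge\lambda X/r\ge\lambda$. Always $\alpha\le1/\lambda$ and $\omega\le1$. Lemma 13 then gives $\|P_Se_n\|^2\le2s_n/\lambda$. On the remaining event we use $\|P_Se_n\|^2\le1$. ∎

*Proof of Corollary 8.* Use $p_i=\tau_i/D$ and $k=21\lceil8D\rceil$. Since $\rho\le1/2$, Theorem 5 gives
$$\frac1{\rho_k}-1\le\frac{1+10/\rho}{21}\le\frac1\rho-1.$$
If $k\le D/100$ and $\rho\ge2e^{-\sqrt d}$, Theorem 7(2) gives a matrix with $\rho_k\le2\rho/5+\rho/2<\rho$ for every $p$. If $k\le d/4$, then (6) gives a matrix with $\rho_k\le\rho/5$, with no condition on $\rho$. ∎

### A.5 Proof of Proposition 9

Put $z=\Sigma^{-1/2}g$ and $B=\ell(\Sigma/\lambda)$. Then $g^\top Hg=z^\top Bz$ and $\operatorname{tr}B=D$. In parts 1 and 2, $\mathbb Ezz^\top=I$. For a unit vector $f$, the Cauchy–Schwarz inequality gives
$$1=\big(\mathbb E\langle f,z\rangle^2\big)^2\le\mathbb E\Big[\frac{\langle f,z\rangle^2}{z^\top Bz}\Big]\;\mathbb E\big[\langle f,z\rangle^2z^\top Bz\big].$$
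Thus $\mathbb E[(z^\top Bz)zz^\top]\preceq cDI$ implies $\mu\le c$.

(1) Let $(b_j,v_j)$ be the eigenpairs of $B$. Since $A\Sigma^{-1/2}$ has orthonormal columns, $z$ inherits the fourth moment bound. By Cauchy–Schwarz, $\sum_jb_j\mathbb E\langle f,z\rangle^2\langle v_j,z\rangle^2\le\kappa D$.

(2) Write $z=\zeta^{-1/2}\sum_l\varepsilon_ly_l$, with $y_l=\Sigma^{-1/2}a_{i_l}/\sqrt{p_{i_l}}$. Then $\mathbb Ey_ly_l^\top=I$ and $y_l^\top By_l\le\mu_0D$. Only terms with paired signs have nonzero expectation, so
$$\mathbb E[(z^\top Bz)zz^\top]=\frac1\zeta\,\mathbb E[(y_1^\top By_1)y_1y_1^\top]+\frac{\zeta-1}{\zeta}(DI+2B)\preceq\Big(\frac{\mu_0}\zeta+3\Big)DI.$$

(3) The transform preserves $\Sigma$. Let $C=AHA^\top$, so that $\operatorname{tr}C=D$ and $\|C\|\le\log(1+8d)$. Each transformed score, multiplied by $m$, has the law of $\varepsilon^\top C\varepsilon$ for a uniform sign vector $\varepsilon$. For $C\succeq0$, Hsu et al. (2012) prove
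$$\mathbb P\Big(\varepsilon^\top C\varepsilon>\operatorname{tr}C+2\sqrt{t\operatorname{tr}C^2}+2t\|C\|\Big)\le e^{-t}.$$
The threshold is at most $2D+3t\|C\|$. Take $t=\log(m/\delta)$, apply a union bound, and use (2). ∎

### A.6 Proof of Lemmas 10–13

*Proof of Lemma 10.* We have $\mathbb EY^\top Z=\bar P_k^{-1}\mathbb E[P_kZ]=\bar P_k^{-1}=\mathbb EY^\top Y$. Hence
$$0\preceq\mathbb E(Z-Y)^\top(Z-Y)=\mathbb EZ^\top Z-\bar P_k^{-1}=\mathbb E(Z-I)^\top(Z-I)-\Gamma_k.\qquad∎$$

*Proof of Lemma 11.* For every vector $f$ and scalar $c$,
$$f^\top Q_{V+\operatorname{span}(g)}f\le(f-cg)^\top Q_V(f-cg).$$
The best $c$ depends jointly on $g$ and $V$. We discard this interaction and choose $c=g^\top Bf/(g^\top Bg)$, which depends only on $g$. Averaging the right side over $V$ gives at most
$$(f-cg)^\top B(f-cg)=f^\top Bf-\frac{(g^\top Bf)^2}{g^\top Bg}.$$
Now average over $g$. ∎

*Proof of Lemma 12.* Let $B_t=(I+tT)^{-1}$, so that $\int_0^1B_t\,dt=G$. Give each point $g$ an independent mark in $[0,1]$ with density $t\mapsto g^\top B_tg/(g^\top Gg)$. Let $Q_t$ project onto the orthogonal complement of the points with marks at most $t$. Below, $c$ and $c'$ depend only on $T$ and $\nu$.

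Fix $0\le t<t+h\le1$. The points with marks in $(t,t+h]$ form a Poisson process independent of $Q_t$, with intensity
$$\nu_{t,h}(dg)=\frac{\int_t^{t+h}g^\top B_vg\,dv}{g^\top Gg}\,\nu(dg).$$
For $v\in[t,t+h]$ we have $(1-h\|T\|)B_t\preceq B_v\preceq I$. Since $G\succ0$, the total mass $\theta$ of $\nu_{t,h}$ is $O(h)$, uniformly in $t$.

Let $\tilde g$ be the point of this process if it has exactly one point, and zero otherwise. Away from zero, the law of $\tilde g$ is
$$e^{-\theta}\nu_{t,h}(dg)\ \ge\ (h-ch^2)\,\frac{g^\top B_tg}{g^\top Gg}\,\nu(dg).$$

Suppose $\mathbb EQ_t\preceq\gamma B_t$ for some $\gamma>0$. Adding points only decreases the complementary projection. For small $h$, Lemma 11 applied to $\tilde g$, together with the hypothesis on $\nu$, gives
$$\mathbb EQ_{t+h}\preceq\gamma\big(B_t-(h-ch^2)B_tTB_t\big)\preceq\gamma(1+c'h^2)B_{t+h}.$$
The last step uses $B_t-hB_tTB_t\preceq B_{t+h}$ and $B_{t+h}\succeq(1+\|T\|)^{-1}I$.

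Start from $Q_0=B_0=I$, and iterate with $1/h$ an integer. This gives $\mathbb EQ_1\preceq(1+c'h^2)^{1/h}B_1$. Let $h\to0$. ∎

*Proof of Lemma 13.* A vector in the span of the selected rows has the form $y=\operatorname{diag}(s)^{1/2}Rc$, with $c$ supported on $S$. Put $b=\langle c,u\rangle$ and $t=b-c_n$. Then $(Rc)_n=b$, and $(Rc)_i=z_i:=c_i-tu_i$ for $i<n$. With $S'=S\setminus\{n\}$,
$$b=\sum_{i\in S'}z_iu_i+t\omega,\qquad \sum_{i<n}y_i^2=\sum_{i\in S'}s_iz_i^2+t^2\eta.$$
The Cauchy–Schwarz inequality gives $b^2\le(\alpha+\omega^2/\eta)\|y\|^2$. Finally, $y_n^2=s_nb^2$, and $\|P_Se_n\|^2$ is the maximum of $y_n^2/\|y\|^2$ over nonzero $y$ in the span. ∎
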